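# (n+1)! Dual Points Close the Wolfe Duality Gap for Coercive Convex Programs with Vanishing Constraints, and Fewer May Not

Claude

*Autonomous unpublished manuscript*

**Abstract:** A mathematical program with vanishing constraints (MPVC), $H_k\ge 0$, $G_kH_k\le 0$, has one Wolfe dual for each feasible point. A global lower bound is customarily obtained from a single point that is feasible for all these duals, and this can leave a gap. We ask how many points are needed to close it. We assume that the data are lower semi-continuous and convex in the sense of compact directional convexificators on convex cones, that the objective has compact sublevel sets, and that the equality constraints and the $H_k$ are differentiable. Then $(n+1)!$ points suffice in $\mathbb R^n$, for any number of constraints and without a constraint qualification. This number is optimal for every $n$. For affine $H_k$ and quasiconvex $G_k$, we show that the Helly number of vanishing constraints is exactly $\lfloor e\,(n+1)!\rfloor-1$. Finally, MPVCs with rational affine data can be solved globally in $(n+1)!$ times polynomial time. Under the Exponential Time Hypothesis, this factor cannot be lowered to $2^{o(n\log n)}$.

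**Keywords:** vanishing constraints; Wolfe duality; directional convexificators; Helly number; fixed-parameter tractability

**MSC:** 90C46; 90C26; 49J52; 52A35; 68Q27

## 1. Introduction

Achtziger and Kanzow [1] introduced MPVCs to model design problems in which a condition $G_k\le0$ is dropped when a non-negative quantity $H_k$ reaches zero. With $l$ such constraints, the feasible set is a union of up to $2^l$ pieces. Even with affine data in the plane, it can have arbitrarily many connected components.

Convexificators [2] describe nonsmooth functions through bounds on their Dini derivatives. Dempe and Pilecka [3] adapted them to discontinuous functions by using only continuity directions, and Lafhim and Kalmoun [4] supplied a matching notion of convexity.

Wolfe duality was brought to MPVCs by Mishra, Singh and Laha [5]; see [6,7] for variants. Recently, Mohapatra, Sachan and Laha [8] extended it to directional convexificators. In [5,8], each feasible point $\zeta$ has its own dual VC-WD$(\zeta)$, because the admissible signs of the multipliers depend on $\zeta$. Strong duality is proved, under a constraint qualification, for the dual attached to a local minimizer. The value of that dual need not bound the global minimum from below. A global bound comes from a further problem, VC-WD, whose feasible points must be feasible for every VC-WD$(\zeta)$, but this bound is not exact in general.

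One point need not serve all the duals. Any finite set that meets all their feasible sets also gives a global bound. We therefore ask: *how large must such a set be for the bound to be exact?* Using one multiplier vector for each piece, as in the disjunctive duality of Balas [9], leads to $2^l$ points. We show that, under assumptions (A1)–(A3) below, the worst-case answer is $(n+1)!$, independently of $l$.

The closest results we know concern other nonconvex sets. Baes, Oertel and Weismantel [10] gave certificates with $2^n$ points for convex programs with $n$ integer variables. Basu et al. [11] bounded the size of such certificates by the Helly number of the underlying set. This number is known for mixed-integer lattices [12] and for several other sets [13]. We know of no earlier bound depending only on the dimension for vanishing constraints.

Several of our tools are classical. The penalty argument follows McShane [14], and the inequalities of the permutohedron go back to Rado [15]. Branching on a small critical subsystem appears in [16,17]. Our hardness proof starts from a theorem of Lokshtanov, Marx and Saurabh [18].

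Section 2 collects definitions and known results. Section 3 proves the duality theorem and its sharpness. Section 4 determines the Helly number, and Section 5 treats the complexity of the affine case. Section 6 concludes.

## 2. Preliminaries

For $A\subseteq\mathbb R^n$, we write $\operatorname{co}A$ for the convex hull and $A^o$ for the negative polar cone. A *flat* is a nonempty affine subspace. We put $t_+=\max\{t,0\}$ and $[q]=\{1,\dots,q\}$.

Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $u$. Its upper Dini derivative and its cone of continuity directions [3] are
$$\varphi^+(u,d)=\limsup_{t\downarrow0}\frac{\varphi(u+td)-\varphi(u)}{t},\qquad D_\varphi(u)=\Big\{d:\lim_{t\downarrow0}\varphi(u+td)=\varphi(u)\Big\}.$$

**Definition 1.** *A closed set $\partial^*_D\varphi(u)$ is an upper semi-regular directional convexificator of $\varphi$ at $u$ on a cone $D\subseteq D_\varphi(u)$ iff*
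$$\varphi^+(u,d)\le\sup\{\langle\xi,d\rangle:\xi\in\partial^*_D\varphi(u)\},\qquad\forall d\in D.$$

We use convex convexificators throughout. For the objective function $f$, we put $N(u)=D_f(u)^o$; this is the cone $N_{D_f}(0)$ of [8].

**Definition 2** (cf. [4,8])**.** *A finite family $\Phi$ of functions containing $f$ is $\partial_D^*$-convex at $u$ relative to a set $S$ iff, for every $\zeta\in S$ and every choice of $\xi_\varphi\in\partial_D^*\varphi(u)$, $\varphi\in\Phi$, some $\vartheta\in N(u)^o$ satisfies*
$$\varphi(\zeta)-\varphi(u)\ge\langle\xi_\varphi,\vartheta\rangle,\qquad\forall\varphi\in\Phi. \tag{1}$$

**Proposition 1** (Helly; see [13])**.** *If finitely many convex subsets of a $d$-dimensional flat have no common point, then some $d+1$ or fewer of them have no common point.*

**Proposition 2** (see [19])**.** *Suppose that $\max\{\langle c,\nu\rangle:A\nu=b,\ \nu\ge0\}$ is feasible and $\operatorname{rank}A\le d$. Then either it has an optimal solution with at most $d$ nonzero entries, or some $\nu\ge0$ with at most $d+1$ nonzero entries satisfies $A\nu=0$ and $\langle c,\nu\rangle>0$.*

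The Exponential Time Hypothesis (ETH) asserts that, for some $\varepsilon>0$, 3-SAT with $m$ variables cannot be decided in time $O(2^{\varepsilon m})$.

**Proposition 3** ([18], Corollary 2.6)**.** *Under ETH, no algorithm decides in time $2^{o(q\log q)}$ whether a graph on $[q]\times[q]$ has a clique $\{(i,\pi(i)):i\in[q]\}$ with $\pi$ a permutation.*

## 3. Problem Formulation and Duality

### 3.1. Problem Formulation

Consider the MPVC
$$\begin{aligned}\min\ f(\zeta)\quad\text{s.t.}\quad &g_i(\zeta)\le0\ \ (i\in M),\qquad h_j(\zeta)=0\ \ (j\in I_h),\\ &H_k(\zeta)\ge0,\qquad G_k(\zeta)H_k(\zeta)\le0\ \ (k\in L).\end{aligned} \tag{2}$$
The index sets are finite, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, and the other functions are real-valued. Let $S$ be the set of feasible points in $\operatorname{dom}f$, and let $v=\inf_Sf$. In this section, we assume the following.

- **(A1)** $S\neq\emptyset$, and every set $\{f\le\alpha\}$, $\alpha\in\mathbb R$, is compact. The $g_i$ and $G_k$ are lower semi-continuous. The $h_j$ and $H_k$ are differentiable, and the gradients of $\pm h_j,\pm H_k$ serve as their convexificators.
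- **(A2)** At each $u\in\operatorname{dom}f$, the cone $D_f(u)$ is convex, and $f,g_i,G_k$ have nonempty compact convex upper semi-regular directional convexificators on it.
- **(A3)** The family $\Phi=(f,g_i,\pm h_j,\pm H_k,G_k)$ is $\partial_D^*$-convex at each $u\in\operatorname{dom}f$ relative to $S$.

The family $\Phi$ may also include $-G_k$, with some convexificator, for $k$ in a possibly empty set $L^-\subseteq L$. As in the weak duality theorem of [8], this is required for $G_k$ to carry a negative multiplier.

**Remark 1.** *By the convex case, we mean that (A1) holds, the $g_i$ and $G_k$ are convex, the $h_j$ and $H_k$ are affine, and $f$ equals a finite convex function $f_0$ on a closed convex set $C$ and $+\infty$ elsewhere. We then use the subdifferentials of $f_0,g_i,G_k$ as convexificators and put $L^-=\{k:G_k\text{ is affine}\}$. Here $D_f(u)$ is the cone generated by $C-u$, and (A2) and (A3) hold with $\vartheta=\zeta-u$.*

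For $\lambda=(\lambda^g,\lambda^h,\lambda^H,\lambda^G)$, let
$$\Psi(u,\lambda)=f(u)+\sum_i\lambda_i^gg_i(u)+\sum_j\lambda_j^hh_j(u)-\sum_k\lambda_k^HH_k(u)+\sum_k\lambda_k^GG_k(u).$$
We call $w=(u,\lambda)$ a *dual point* if $u\in\operatorname{dom}f$, $\lambda^g\ge0$, $\lambda^G_k\ge0$ for $k\notin L^-$, and
$$\begin{aligned}0\in{}&\partial_D^*f(u)+\sum_i\lambda_i^g\partial_D^*g_i(u)+\sum_j\lambda_j^h\nabla h_j(u)-\sum_k\lambda_k^H\nabla H_k(u)\\&+\sum_{\lambda_k^G>0}\lambda_k^G\partial_D^*G_k(u)+\sum_{\lambda_k^G<0}|\lambda_k^G|\,\partial_D^*(-G_k)(u)+N(u).\end{aligned}\tag{3}$$
For $\zeta\in S$, let $S_W(\zeta)$ be the set of dual points with
$$\lambda_k^HH_k(\zeta)\ge0,\qquad\lambda_k^GG_k(\zeta)\le0,\qquad\forall k\in L.\tag{4}$$
Condition (4) abbreviates the index-set rules of [8], Section 4. The problem VC-WD$(\zeta)$ maximizes $\Psi$ over $S_W(\zeta)$, and VC-WD maximizes $\Psi$ over $\bigcap_{\zeta\in S}S_W(\zeta)$.

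**Definition 3.** *A finite set $W$ of dual points covers $T\subseteq S$ iff $W\cap S_W(\zeta)\ne\emptyset$ for all $\zeta\in T$. For an integer $m\ge1$, put*
$$v_m=\sup\Big\{\min_{w\in W}\Psi(w):W\text{ covers }S,\ |W|\le m\Big\}.$$

Thus, $v_1$ is the value of VC-WD. The next statement follows from the weak duality argument of [5,8].

**Proposition 4** (Weak duality)**.** *We have $v_1\le v_2\le\dots\le v$.*

**Proof.** Let $(u,\lambda)\in S_W(\zeta)$, and choose vectors $\xi_\varphi$ and $\eta\in N(u)$ realizing (3). Adding the inequalities (1) with the corresponding non-negative weights gives
$$\Psi(\zeta,\lambda)-\Psi(u,\lambda)\ge-\langle\eta,\vartheta\rangle\ge0.$$
Feasibility and (4) give $\Psi(\zeta,\lambda)\le f(\zeta)$. Hence, $\min_W\Psi\le f(\zeta)$ for every cover $W$ of $S$ and every $\zeta\in S$. □

### 3.2. Strong Duality

For $B\subseteq L$, let
$$S_B=\{\zeta\in S:H_k(\zeta)=0,\ \forall k\in B\}.$$
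Let $\Omega_B$ be the set of dual points with $\lambda_k^G=0$ for $k\in B$ and $\lambda_k^G,\lambda_k^H\ge0$ for $k\notin B$. Let $r(B)$ be the dimension of the affine hull of $\{(H_k(\zeta))_{k\in B}:\zeta\in S\}$, with $r(\emptyset)=0$.

**Lemma 1.** *For every $B\subseteq L$ and $\alpha<v$, some $w\in\Omega_B$ satisfies $\Psi(w)>\alpha$.*

**Proof.** The function
$$p=\frac12\Big[\sum_i(g_i)_+^2+\sum_jh_j^2+\sum_{k\in B}H_k^2+\sum_{k\notin B}\big((-H_k)_+^2+(G_k)_+^2\big)\Big]$$
is finite, non-negative and lower semi-continuous. Its zeros in $\operatorname{dom}f$ belong to $S$. Therefore, the decreasing compact sets $\{f+\rho p\le\alpha\}$, $\rho=1,2,\dots$, have empty intersection, and one of them is empty. Fix such a $\rho$. By (A1), $f+\rho p$ has a minimizer $u\in\operatorname{dom}f$.

Put $\lambda_i^g=\rho g_i(u)_+$, $\lambda_j^h=\rho h_j(u)$, and
$$(\lambda_k^H,\lambda_k^G)=\begin{cases}(-\rho H_k(u),\,0),&k\in B,\\ (\rho(-H_k(u))_+,\,\rho G_k(u)_+),&k\notin B.\end{cases}$$
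These multipliers have the required signs, and $\Psi(u,\lambda)=f(u)+2\rho p(u)>\alpha$.

Write the right side of (3) as $Z+N(u)$, where $Z$ is compact and convex. The function $t\mapsto t_+^2/2$ is nondecreasing with derivative $t_+$. Hence, (A2) and the minimality of $u$ give
$$0\le(f+\rho p)^+(u,d)\le\max_{z\in Z}\langle z,d\rangle,\qquad\forall d\in D_f(u).$$
By continuity, the maximum is non-negative on $\operatorname{cl}D_f(u)=N(u)^o$. If $0$ were outside the closed convex set $Z+N(u)$, strict separation would give a vector $d\in N(u)^o$ for which it is negative. Thus, (3) holds. □

The next lemma reduces the number of nonzero multipliers $\lambda^G_k$.

**Lemma 2.** *Let $S_B\neq\emptyset$ and $w\in\Omega_B$. Then $r(B)\le n$. Moreover, for every integer $d\ge n-r(B)$, there is a set $K\subseteq L\setminus B$ with one of the following properties:*

*(a) $|K|\le d$, and some $w'\in\Omega_B$ with $\Psi(w')\ge\Psi(w)$ has its multiplier $\lambda^G$ supported in $K$;*

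*(b) $|K|\le d+1$, and every $\zeta\in S_B$ satisfies $G_k(\zeta)>0$ for some $k\in K$.*

**Proof.** Let $w=(u,\lambda)$. Fix vectors $\xi_\varphi$ realizing (3), chosen arbitrarily in the convexificator when the multiplier is zero. Write $\xi_k$ for the vector belonging to $G_k$. For $\zeta\in S$, let $\vartheta(\zeta)$ be given by (1). Since both $H_k$ and $-H_k$ belong to $\Phi$,
$$H_k(\zeta)-H_k(u)=\langle\nabla H_k(u),\vartheta(\zeta)\rangle.\tag{5}$$
Let $E$ be the span of $\nabla H_k(u)$, $k\in B$. By (5), $r(B)\le\dim E\le n$. Hence, the orthogonal projection $\Pi$ onto $E^\perp$ has rank at most $d$.

Fix $\zeta_0\in S_B$, and put $\vartheta_0=\vartheta(\zeta_0)$ and $c_k=G_k(u)+\langle\xi_k,\vartheta_0\rangle$. Apply Proposition 2 to the feasible linear program
$$\max\sum_{k\notin B}c_k\nu_k\quad\text{s.t.}\quad\sum_{k\notin B}\nu_k\Pi\xi_k=\sum_{k\notin B}\lambda_k^G\Pi\xi_k,\quad\nu\ge0.$$

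Suppose first that it has an optimal solution $\nu$ with support $K$, where $|K|\le d$. There are real numbers $\mu_k$ such that
$$\sum_{k\notin B}(\nu_k-\lambda_k^G)\xi_k=\sum_{k\in B}\mu_k\nabla H_k(u).$$
Replace $\lambda_k^G$ by $\nu_k$ for $k\notin B$, and $\lambda_k^H$ by $\lambda_k^H+\mu_k$ for $k\in B$. This preserves (3) and gives a point $w'\in\Omega_B$. By (5), $-H_k(u)=\langle\nabla H_k(u),\vartheta_0\rangle$ for $k\in B$. Therefore,
$$\Psi(w')-\Psi(w)=\sum_{k\notin B}(\nu_k-\lambda_k^G)G_k(u)-\sum_{k\in B}\mu_kH_k(u)=\sum_{k\notin B}(\nu_k-\lambda_k^G)c_k\ge0,$$
which proves (a).

Otherwise, some $\nu\ge0$ with support $K$, $|K|\le d+1$, satisfies $\sum\nu_k\xi_k\in E$ and $\sum\nu_kc_k>0$. For $\zeta\in S_B$, Equation (5) shows that $\vartheta(\zeta)-\vartheta_0\in E^\perp$. Consequently,
$$\sum_{k\in K}\nu_kG_k(\zeta)\ge\sum_{k\in K}\nu_k\big(G_k(u)+\langle\xi_k,\vartheta(\zeta)\rangle\big)=\sum_{k\in K}\nu_kc_k>0,$$
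which proves (b). □

**Theorem 1** (Strong duality theorem)**.** *Assume (A1)–(A3). For every $\alpha<v$, the set $S$ is covered by at most $(n+1)!$ dual points, each with $\Psi>\alpha$ and $\lambda^G\ge0$. In particular,*
$$v_{(n+1)!}=v.$$

**Proof.** Call a dual point *good* if $\Psi>\alpha$ and $\lambda^G\ge0$. We prove by induction on $d\ge0$ that every nonempty $S_B$ with $n-r(B)\le d$ is covered by at most $(d+1)!$ good points. The theorem then follows from the case $B=\emptyset$ and Proposition 4.

Add to $B$ all indices $k$ for which $H_k$ vanishes on $S_B$. This leaves $S_B$ unchanged and does not decrease $r(B)$.

Let $k\notin B$ and $S_{B\cup\{k\}}\neq\emptyset$. Then $S_B$ contains a point with $H_k=0$ and a point with $H_k>0$. Deleting coordinate $k$ maps the affine hull defining $r(B\cup\{k\})$ onto the one defining $r(B)$, and these two points show that this map is not injective. Hence,
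$$r(B\cup\{k\})\ge r(B)+1.$$
If $d=0$, this contradicts the bound $r\le n$ given by Lemmas 1 and 2, so all the sets $S_{B\cup\{k\}}$ are empty. If $d\geq1$, the induction hypothesis applies to them. In either case, each $S_{B\cup\{k\}}$, $k\notin B$, is covered by at most $d!$ good points.

Take $w$ from Lemma 1 and $K$ from Lemma 2. A point $\zeta\in S_B$ with $G_k(\zeta)>0$ must have $H_k(\zeta)=0$, and so it lies in $S_{B\cup\{k\}}$.

In case (b), $S_B$ is thus the union of the sets $S_{B\cup\{k\}}$, $k\in K$. At most $(d+1)\,d!$ good points cover it.

In case (a), the good point $w'$ satisfies (4) at every $\zeta\in S_B$ with $G_k(\zeta)\le0$ for all $k\in K$. The other points of $S_B$ lie in the sets $S_{B\cup\{k\}}$, $k\in K$. At most $1+d\cdot d!\le(d+1)!$ good points are needed. □

**Remark 2.** *In the convex case with finite $f$ and affine $g_i,G_k$, the supremum $v_{(n+1)!}$ is attained. Indeed, every $\Omega_B$ then contains a point with $\Psi\ge v$. If the polyhedron $\{p=0\}$ is nonempty, take a minimizer of $f$ over it with its KKT multipliers. If it is empty, take an unconstrained minimizer of $f$ with a large multiple of a Farkas certificate. The proof above then applies with $\Psi\ge v$ in place of $\Psi>\alpha$.*

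We illustrate Theorem 1 with a discontinuous objective.

**Example 1.** *In $\mathbb R^2$, let $H_1=G_2=1+\zeta_1$, $H_2=G_1=1-\zeta_1$, and*
$$f(\zeta)=\begin{cases}\|\zeta\|^2,&\zeta_2\le0,\\ \|\zeta\|^2+1,&\zeta_2>0.\end{cases}$$
*Then $S=\{-1,1\}\times\mathbb R$ and $v=1$. The cone $D_f(u)$ is $\{d_2\le0\}$ if $u_2=0$ and $\mathbb R^2$ otherwise. Take $\partial_D^*f(u)=\{2u\}$. Assumption (A3) holds with $\vartheta_1=\zeta_1-u_1$, where $\vartheta_2=0$ if $u_2=0$ and $\vartheta_2=-(1+u_2^2)/(2u_2)$ otherwise.*

*At a dual point, (3) forces $u_2=0$, and $u_1$ minimizes $t\mapsto\Psi((t,0),\lambda)=t^2+a(t)$, with $a$ affine. If this point covers $S$, then $a(\pm1)\le0$, so $\Psi(u,\lambda)\le a(0)\le0$. The choice $u=0$, $\lambda=0$ shows that $v_1=0$.*

*Now take $u=(1,0)$ with $\lambda_1^G=2$, and $u=(-1,0)$ with $\lambda_2^G=2$, all other multipliers being zero. These two dual points cover $S$ and have value $1$. Hence, $v_2=v$.*

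### 3.3. Sharpness

**Lemma 3.** *In the convex case, every $w\in S_W(\zeta)\cap S_W(\zeta')$ satisfies $\Psi(w)\le f\big(\tfrac12(\zeta+\zeta')\big)$.*

**Proof.** Let $w=(u,\lambda)$. The constraint terms of $\Psi(\cdot,\lambda)$ form a convex function. It is non-positive at $\zeta$ and $\zeta'$, and hence at their midpoint. By (3), $u$ minimizes the convex function $\Psi(\cdot,\lambda)$, and the claim follows. □

The next theorem shows that, with one point fewer, the dual bound may be no better than the unconstrained minimum.

**Theorem 2.** *For every $n\ge1$, there is an MPVC in $\mathbb R^n$ with affine $G_k,H_k$, no other constraints, and a coercive convex $C^1$ objective, such that $v=1$ and*
$$v_m=0=\min_{\mathbb R^n}f,\qquad\forall\, m<(n+1)!.$$

**Proof.** Let $q=n+1$ and $a_t=q^t$ for $t\in[q]$. Let $s_j$ be the sum of the $j$ largest $a_t$. Identify $\mathbb R^n$ isometrically with the flat $\{\zeta\in\mathbb R^q:\sum_i\zeta_i=s_q\}$. For each nonempty proper subset $A\subset[q]$, with $|A|=j$, define
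$$H_A(\zeta)=s_j-\sum_{i\in A}\zeta_i,\qquad G_A=\delta_j-H_A,\qquad\delta_j=a_{q-j+1}-a_{q-j}.$$
The corresponding constraint says that $H_A=0$ or $H_A\ge\delta_j$.

We claim that $S$ consists of the $q!$ permutations of $(a_1,\dots,a_q)$. They are feasible because the second largest sum of $j$ of the numbers $a_t$ is $s_j-\delta_j$.

Conversely, let $\zeta\in S$ and $t\ge2$. Suppose that a set $A$ of $q-t$ coordinates carries the values $a_{t+1},\dots,a_q$; this holds for $t=q$ with $A=\emptyset$. For $i\notin A$, the constraint of $A\cup\{i\}$ says that $\zeta_i=a_t$ or $\zeta_i\le a_{t-1}$. These $t$ coordinates have sum $a_1+\dots+a_t>ta_{t-1}$, so one of them equals $a_t$. Downward induction locates $a_q,\dots,a_2$, and the last coordinate is $a_1$. This proves the claim.

All points of $S$ have the same distance $R$ from their barycenter $c$. Let $R'<R$ be the largest distance from $c$ to a midpoint of two distinct points of $S$, and put
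$$f(\zeta)=\left(\frac{\|\zeta-c\|-R'}{R-R'}\right)_+^2.$$
This function is convex, coercive and $C^1$. It equals $1$ on $S$ and $0$ at all these midpoints.

In a cover of $S$ with fewer than $q!$ members, some member serves two distinct points of $S$. Its value is at most $0$ by Lemma 3. The single dual point $(c,0)$ covers $S$ and has value $0$. □

**Corollary 1.** *In the convex case with strictly convex $f_0$, problem (2) has at most $(n+1)!$ global minimizers. This bound is attained for every $n$.*

**Proof.** Suppose that there are $(n+1)!+1$ global minimizers. Let $\alpha<v$ be the largest value of $f$ at their pairwise midpoints. Two of them share a member of the cover in Theorem 1, which contradicts Lemma 3. The bound is attained by $f=\|\zeta-c\|^2$ with the constraints of Theorem 2. □

## 4. The Helly Number of Vanishing Constraints

We now count constraints instead of dual points. No continuity of $G$ is needed.

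**Definition 4.** *A vanishing set is a set $V=\{\zeta:H(\zeta)\ge0,\ G(\zeta)H(\zeta)\le0\}$ with $H$ affine and $G$ quasiconvex. Its core is the convex set $C=\{H\ge0,\ G\le0\}$.*

Thus, $V=C\cup\{H=0\}$. Every convex set is a vanishing set with $H\equiv1$. Define $\mathfrak h(0)=1$ and $\mathfrak h(d)=(d+1)(1+\mathfrak h(d-1))$. Then
$$\mathfrak h(n)=(n+1)!\sum_{j=0}^n\frac1{j!}=\lfloor e\,(n+1)!\rfloor-1,$$
which gives $4,15,64,325$ for $n=1,2,3,4$.

**Theorem 3.** *(a) Every finite family of vanishing sets in $\mathbb R^n$ with empty intersection has a subfamily of at most $\mathfrak h(n)$ members with empty intersection. The subfamily can be chosen so that at most $(n+1)!$ of its members have constant $H$.*

*(b) There are $\mathfrak h(n)$ vanishing sets in $\mathbb R^n$, all with affine $G$, that have no common point, while every proper subfamily has one.*

**Proof.** (a) We prove the statement for intersections inside a flat $X$, by induction on $d=\dim X$. If $d=0$, one member suffices.

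Let $d\ge1$. Discard the members $V_k$ with $H_k\equiv0$ on $X$, since they contain $X$. The remaining cores have no common point in $X$. By Proposition 1, the same is true for the cores indexed by some $K$ with $|K|\le d+1$. Hence,
$$X\cap\bigcap_{k\in K}V_k\subseteq\bigcup_{k\in K}X_k,\qquad X_k=X\cap\{H_k=0\}.$$
Each $X_k$ is empty or a flat of dimension $d-1$. For each nonempty $X_k$, add the subfamily given by induction. The resulting family has no common point in $X$ and has at most $(d+1)(1+\mathfrak h(d-1))$ members.

If $k\in K$ has constant $H_k$, then $X_k=\emptyset$, so $k$ contributes one member with constant $H$. Every other $k\in K$ contributes at most $d!$ such members. Their total is at most $(d+1)!$.

(b) We construct, on any $d$-dimensional flat $X$, an inconsistent family of $\mathfrak h(d)$ affine vanishing constraints in which each constraint has a *witness*, that is, a point satisfying all the others. By a homothety, the witnesses of such a family can be moved into any given nonempty relatively open subset of $X$. For $d=0$, take $H=G=1$.

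Let $d\ge1$, and let $\beta_0,\dots,\beta_d$ be the barycentric coordinates of a simplex spanning $X$. Choose $c$ with $1/(d+1)<c<1/d$. Start with the constraints $H_i=\beta_i$, $G_i=c-\beta_i$, that is,
$$\beta_i=0\quad\text{or}\quad\beta_i\ge c,\qquad i=0,\dots,d.\tag{6}$$
Let $z_i$ be the point with $\beta_j=c$ for $j\ne i$ and $\beta_i=1-dc>0$.

On each flat $X_i=\{\beta_i=0\}$, take a family $\mathcal F_i$ given by induction. Place its witnesses in the nonempty relatively open set
$$U_i=\{\zeta\in X_i:\beta_j(\zeta)>c,\ \forall j\ne i\}.$$
Extend each pair $(H,G)$ of $\mathcal F_i$ affinely to $X$, and replace it by $(H+\tau\beta_i,\,G-\tau\beta_i)$. This changes nothing on $X_i$. We have $\beta_i>0$ at all the points $z_j$ and at all witnesses of the families $\mathcal F_j$, $j\neq i$. For large $\tau$, these finitely many points therefore satisfy every extended constraint of $\mathcal F_i$.

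Together with (6), we now have $(d+1)(1+\mathfrak h(d-1))$ constraints. Since $(d+1)c>1$, every solution of (6) lies in some $X_i$, where $\mathcal F_i$ is inconsistent. So the whole family is inconsistent. The point $z_i$ is a witness for the $i$-th constraint in (6). The witnesses of $\mathcal F_i$ satisfy (6) because they lie in $U_i$, so they remain witnesses. □

The *Helly number of a set* $S$ is the least $m$ with the following property [12,13]: whenever finitely many convex sets have no common point in $S$, some $m$ or fewer of them have none.

**Corollary 2.** *In (2), let $f,g_i,G_k$ be real-valued and quasiconvex, let $h_j,H_k$ be affine, and let $S\ne\emptyset$. Count each pair $(H_k,G_k)$ as one constraint.*

*(a) All but at most $\mathfrak h(n)-1$ constraints can be deleted without changing $v$.*

*(b) The Helly number of $S$ is at most $(n+1)!$, and this bound is attained.*

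**Proof.** For (a), the case $v=-\infty$ is trivial. Otherwise, apply Theorem 3(a) to the constraint sets and the convex set $\{f<v\}$. The resulting subfamily must contain the latter set, because $S\neq\emptyset$.

For (b), apply Theorem 3(a) to the constraint sets and the given convex sets, which have constant $H$. For the set $S$ of Theorem 2, the sets $\operatorname{co}(S\setminus\{\zeta\})$, $\zeta\in S$, show that equality holds. □

**Remark 3.** *Theorem 3(a) fails for concave $H$. The pair $H=1-\|\zeta\|^2$, $G=1$ describes the unit circle. Let $e_1,\dots,e_m$, $m\ge4$, be equally spaced points on it. The circle and the half-planes $\langle e_j,\zeta\rangle\le\cos(2\pi/m)$ have no common point, while every proper subfamily has one.*

## 5. Complexity for Affine Data

Let all functions in (2) be affine with rational coefficients, and let $\sigma$ be the bit length of the input. Enumerating the pieces takes $2^{|L|}$ linear programs, and enumerating the cells of the hyperplane arrangement takes $|L|^{O(n)}$. The branching used above removes $n$ from the exponent of the input size.

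**Theorem 4.** *The value $v\in[-\infty,+\infty]$, and a global minimizer when $v$ is finite, can be computed in time $(n+1)!\,\sigma^{O(1)}$.*

**Proof.** Write each equation as two inequalities, and each ordinary inequality as a vanishing constraint with $H\equiv1$. Let $C_k$ denote the cores. We minimize $f$ over $S\cap X$ recursively, starting with $X=\mathbb R^n$. Every flat $X$ that occurs is given by equations $H_k=0$ from the input.

Let $d=\dim X$ and $L_X=\{k:H_k\not\equiv0\text{ on }X\}$. For $K\subseteq L_X$, put
$$\omega(K)=\inf\Big\{f(\zeta):\zeta\in X\cap\bigcap_{k\in K}C_k\Big\}.$$
This is a linear program of size $\sigma^{O(1)}$. By deleting indices one at a time, find an inclusion-minimal $K$ with $\omega(K)=\omega(L_X)$. Proposition 1, applied in $X$ to the sets $C_k$, $k\in K$, and $\{f<\omega(L_X)\}$, gives $|K|\le d+1$.

The set $X\cap\bigcap_{k\in L_X}C_k$ is contained in $S$. A point of $S\cap X$ with $f<\omega(L_X)$ lies outside some $C_k$, $k\in K$, and therefore in $X_k=X\cap\{H_k=0\}$. Hence,
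$$\inf_{S\cap X}f=\min\Big\{\omega(L_X),\ \min_{k\in K}\inf_{S\cap X_k}f\Big\}.$$
We recurse on the nonempty $X_k$, which have dimension $d-1$. The total number of calls is at most $\sum_{j=1}^{n+1}(n+1)!/j!<2(n+1)!$, and each takes polynomial time. If $v$ is finite, an optimal solution of the best program $\omega(L_X)$ is a global minimizer. □

For the lower bound, we encode permutations with polynomially many constraints. Let $q\ge3$, $a_t=(q+1)^t$, $P_t=(a_t,a_t^2)$, and $Q=\operatorname{co}\{P_1,\dots,P_q\}$. For $t\in[q]$, define affine functions on the plane by
$$\eta_t(x,z)=z-2a_tx+a_t^2,\qquad\gamma_t(x,z)=-z+(a_{t-1}+a_{t+1})x-a_{t-1}a_{t+1}.$$
Then
$$\eta_t(P_s)=(a_s-a_t)^2,\qquad\gamma_t(P_s)=(a_s-a_{t-1})(a_{t+1}-a_s).\tag{7}$$
Thus, $\eta_t\geq0$ on $Q$, with equality only at $P_t$, and $\gamma_t(P_s)>0$ exactly when $s=t$.

**Lemma 4.** *The solutions $(y_1,\dots,y_q)\in\mathbb R^{2q}$ of*
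$$y_i\in Q,\qquad\sum_{i=1}^qy_i=\sum_{t=1}^qP_t,\qquad\eta_t(y_i)\ge0,\quad\gamma_t(y_i)\eta_t(y_i)\le0\quad(i,t\in[q])\tag{8}$$
*are exactly the permutations of $(P_1,\dots,P_q)$.*

**Proof.** The permutations are solutions by (7). Conversely, take a solution, and suppose that $P_{t+1},\dots,P_q$ have been found among the $y_i$. The remaining $t$ points sum to $P_1+\dots+P_t$. Since $\gamma_t$ is affine, its values at these points sum to
$$\begin{aligned}\sum_{s=1}^t\gamma_t(P_s)&\ge(a_t-a_{t-1})(a_{t+1}-a_t)-(t-1)a_{t-1}a_{t+1}\\&=(q+1)^{2t-1}\big(q^2-(t-1)(q+1)\big)>0.\end{aligned}$$
So one of the remaining points has $\gamma_t(y_i)>0$. It must satisfy $\eta_t(y_i)=0$, and hence equals $P_t$. Downward induction from $t=q$ completes the proof. □

**Theorem 5.** *Under ETH, no algorithm decides the feasibility of MPVCs with rational affine data in time $2^{o(n\log n)}\sigma^{O(1)}$.*

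**Proof.** Given a graph on $[q]\times[q]$, take the system (8). For every non-adjacent pair $(i,s),(j,t)$ with $i\neq j$, add the inequality
$$\eta_s(y_i)+\eta_t(y_j)\ge1.$$
At a solution of (8), the left side is a non-negative integer, and it vanishes exactly when $y_i=P_s$ and $y_j=P_t$. By Lemma 4, the system is feasible iff the graph has a clique of the form in Proposition 3.

The system has $n=2q$ variables and $O(q^4)$ constraints, with coefficients of $O(q\log q)$ bits, and it can be written down in polynomial time. An algorithm with the stated running time would therefore contradict Proposition 3. □

**Remark 4.** *The constraints $y\in Q$, $\eta_t(y)\ge0$, $\gamma_t(y)\eta_t(y)\le0$ $(t\in[q])$ define a planar MPVC in which every $P_t$ is an isolated feasible point. Thus, the number of strict local minimizers is unbounded for $n=2$, although six dual points suffice under (A1)–(A3).*

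*This also separates vanishing constraints from complementarity constraints. The solution set of a system of affine inequalities and affine complementarity constraints in $\mathbb R^m$ is a union of at most $2^m$ polyhedra. To see this, branch on a pair in which neither function vanishes identically on the current flat; both branches lower the dimension. Such a system can project onto the planar set above only if $m\ge\log_2q$. Hence, affine MPVCs have no such reformulation in a dimension bounded in terms of $n$.*

## 6. Conclusions

Under (A1)–(A3), the gap of the point-independent Wolfe dual disappears when its single dual point is replaced by $(n+1)!$ points, and no smaller number works in general. For affine $H_k$ and quasiconvex $G_k$, the same branching yields the exact Helly number $\lfloor e\,(n+1)!\rfloor-1$. For affine data, it gives a global algorithm whose factor $2^{O(n\log n)}$ is optimal under ETH, up to the constant in the exponent.

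Two questions remain open here. The example in Theorem 2 has a nonlinear objective, and we have not determined the exact number of dual points when the objective is also affine. In addition, Lemma 2 uses the differentiability of the $H_k$, and we do not know whether the bound persists when they have only directional convexificators.
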